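\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon^\star}
\newcommand{\eslow}{\varepsilon_{\mathrm{slow}}}
\newcommand{\Dt}{D_\theta}
\newcommand{\Dl}{D_\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\Wa}{\overline W}

\title{The Exact Mismatch Tolerance of Projected Primal-Dual Learning\\with Several Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal-dual learner whose two updates see different constraint sensitivities can become linearly unstable, at a mismatch that shrinks as the dual step size grows. In simulations with one constraint, the projection of the multiplier keeps this instability bounded. We determine when it does so in general. For a strongly concave quadratic return and $K$ affine constraints, each modulated by an arbitrary waveform, the projected flow stays bounded below the relative mismatch $\tau-\sqrt{\tau^2-1}$ and can diverge exponentially above it. Here $\tau$ is a variational constant of the curvature and the constraint Jacobian. The threshold is \emph{independent of the step sizes}: above it, a single periodic modulation defeats every sufficiently slow dual update. With one constraint no mismatch causes divergence, in any dimension. Under isotropic curvature, two constraints whose gradients meet at an obtuse angle $\Theta$ have threshold exactly $\cot^2(\Theta/2)$. For $K$ constraints whose Jacobian has condition number at most $U>1$, the worst isotropic threshold is $(\pi+o(1))/(2(U^2-1)\ln K)$, which vanishes as constraints are added.
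\end{abstract}

\section{Introduction}\label{sec:intro}

Lagrangian methods solve a constrained Markov decision process \citep{altman1999} by attaching a price to each constraint. The policy ascends the priced return, and each price integrates the violation of its constraint and is clipped at zero. In practice the policy learns the constraint's sensitivity from a critic, while the price reads a measured cost. In a changing environment these two sensitivities differ.

\citet{baelde2026} identified this mismatch as a source of parametric resonance. On the loop linearized at an active saddle, the tolerated mismatch is of order $r^{-1/2}$, where $r$ is the ratio of the dual to the primal step size, and the resonance disappears when $r$ is small. That analysis leaves out the clipping. In the accompanying experiments, which have one constraint, clipping turns exponential growth into a bounded oscillation.

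This suggests that a mismatch costs at worst an oscillation, and that a slow dual update removes even that. We ask whether this is so: \emph{how much mismatch can the projection contain?} The answer depends on the geometry of the constraints and not at all on $r$.

\begin{itemize}
\item[(R1)] \textbf{An exact threshold, free of the step sizes} (Theorem~\ref{thm:main}). For every curvature and any number of constraints, the projected loop tolerates a relative mismatch of exactly $\es=\tau-\sqrt{\tau^2-1}$, where $\tau$ is the work ratio of Definition~\ref{def:work}. A fast dual update does not lower this threshold and a slow one does not raise it. With one constraint it takes the largest possible value, $1$ (Corollary~\ref{cor:one}).

\item[(R2)] \textbf{Two constraints suffice for divergence} (Theorem~\ref{thm:angle}). Under isotropic curvature, two constraint gradients at an obtuse angle $\Theta$ give $\es=\cot^2(\Theta/2)$. This is the square of the tolerance obtained when both the dual update and the environment are slower than the policy (Proposition~\ref{prop:slow}).

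\item[(R3)] \textbf{A logarithmic cost in the number of constraints} (Theorem~\ref{thm:log}). At a fixed bound on the angles or on the condition number, the worst tolerance decays as $1/\ln K$. We find its order uniformly in the angle, and its leading constant for a given condition number.
\end{itemize}

These results concern the linear-quadratic model taken globally, with the projection active. They are proved for the continuous flow and transferred to the recursion at small step sizes. For non-quadratic returns we prove a sufficient condition only (Proposition~\ref{prop:nonlinear}).

\section{Related work}\label{sec:related}

The closest work is \citet{baelde2026}, from which we take the model and the distinction between coherent and mismatched modulation. Its theorems concern the unprojected linearization with one waveform shared by all constraints, so ours do not contradict them. We give each constraint its own waveform and ask about boundedness, which the linearization cannot decide.

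The projected flow goes back to \citet{arrow1958}. \citet{cherukuri2016} prove its convergence for a fixed problem, and \citet{wen2004} analyze such loops by passivity, the idea behind the sufficiency half of Theorem~\ref{thm:main}. For moving problems, \citet{bernstein2019} and \citet{vaquero2026} bound the tracking error after making the Lagrangian strongly concave in the multipliers. \citet{colombino2019} give sufficient matrix inequalities for a penalized gradient method with an inexact Jacobian. Our loop has no dual regularization, and our condition is necessary as well as sufficient.

A second line of work shows that Slater's condition bounds the multipliers without a cap, from \citet{nedic2009} to the online setting of \citet{chiefari2026}. These arguments use the same constraint function in both updates. At the other extreme, \citet{shmueli2026} give an example where a multiplier diverges because the cost model is blind to an unsafe action. In our setting the policy always knows the exact direction of every constraint gradient and errs only in its length.

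Several tools are borrowed. \citet{ebihara2024} study gains of linear systems over nonnegative inputs as a route to sufficient stability conditions, and the work ratio is a quantity of that kind. The maximal angle of a cone is studied by \citet{iusem2005}, and the eigenvector test for copositivity is that of \citet{kaplan2000}. Our instability proof combines averaging with a Chetaev function \citep{khalil2002}. The logarithm in (R3) comes from triangular truncation \citep{kwapien1970,angelos1992}, which also governs the worst case of Gauss--Seidel iteration \citep{oswald1994}. The step that makes passivity exact here is a time reversal that exchanges the primal and dual sensitivities.

\section{Setup}\label{sec:setup}

\subsection{The projected learner}

The return is $-\frac12\theta^\top A\theta$ on $\R^d$, with $A$ symmetric and $aI\preceq A\preceq\kappa aI$, $a>0$. The constraint Jacobian $C\in\R^{K\times d}$ has rows $c_i$. The primal update sees the Jacobian $\Dt(t)C$ and the dual update measures $g=\Dl(t)C\theta+b(t)$. The matrices $\Dt,\Dl$ are diagonal, and the level $b$ is bounded and measurable. With step sizes $\eta$ and $\alpha=r\eta$, and coefficients read at $t=n\eta$, the learner is
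\begin{equation}\label{eq:rec}
\theta_{n+1}=\theta_n-\eta\,(A\theta_n+C^\top\Dt\lambda_n),\qquad
\lambda_{n+1}=\big[\lambda_n+\alpha\,(\Dl C\theta_n+b)\big]_+ .
\end{equation}
Its continuous flow is
\begin{equation}\label{eq:flow}
\dot\theta=-A\theta-C^\top\Dt\lambda,\qquad
\dot\lambda=r\,[\Dl C\theta+b]^+_\lambda ,
\end{equation}
where $[g]^+_\lambda$ has entries $g_i$ if $\lambda_i>0$ and $\max\{g_i,0\}$ if $\lambda_i=0$. We write $z=(\theta,\lambda)$. Each initial state with $\lambda\ge0$ has a unique absolutely continuous solution \citep{brezis1973}, and almost everywhere
\begin{equation}\label{eq:proj}
\dot\lambda_i\ge rg_i,\qquad |\dot\lambda_i|\le r|g_i|,\qquad \lambda_i\dot\lambda_i=r\lambda_ig_i .
\end{equation}
Vector inequalities are entrywise, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm.

\begin{assumption}[Compatible constraints]\label{ass:pointed}
$C^\top p\ne0$ for every nonzero $p\ge0$.
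\end{assumption}

This is Slater's condition at every level $b$, and it is weaker than full row rank. Without it some level is infeasible and the multipliers diverge with no modulation at all. By separation, it is equivalent to positivity of the \emph{margin}
\[
\nu=\max_{|v|=1}\ \min_i\ \frac{c_i\cdot v}{|c_i|}.
\]
It is in force throughout, and $v$ denotes a maximizer.

\subsection{Mismatch and tolerance}

\begin{definition}[Tolerance]\label{def:tol}
A \emph{modulation} is a measurable pair $(\Dt,\Dl)$ whose diagonal entries lie in $[m,2]$ for some \emph{floor} $m>0$. It has \emph{mismatch at most} $\eps\in[0,1)$ if
\[
|D_{\lambda,i}(t)-D_{\theta,i}(t)|\le\eps\,\big(D_{\lambda,i}(t)+D_{\theta,i}(t)\big)\qquad\text{for all $i$ and $t$.}
\]
The \emph{tolerance} at ratio $r$ is the supremum of the $\eps$ for which all trajectories of \eqref{eq:flow} are bounded, under every such modulation and every bounded level.
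\end{definition}

Equivalently, $D_{\lambda,i}/D_{\theta,i}\in[\rho^{-1},\rho]$ with $\rho=(1+\eps)/(1-\eps)$. The coherent part of the modulation is free within the range $(0,2]$, which covers all depths below one in \citet{baelde2026}. The sensitivities $1\pm\eps\sin\omega t$ have mismatch $\eps$, and for them the scalar resonance threshold of that paper reads $\eps\simeq(a/c)\,r^{-1/2}$.

\section{The global threshold}\label{sec:threshold}

A projected multiplier can push the policy in one direction only. The following quantity measures how much energy such one-sided forces can pass to each other through the policy.

\begin{definition}[Work ratio]\label{def:work}
For a bounded measurable $p:[0,T]\to\R^K_+$, let $\dot x=-Ax+C^\top p$ with $x(0)=0$. The net and gross work of $p$ are
\begin{equation}\label{eq:work}
W=\int_0^T\!\sum_ip_i\,c_i\cdot x\,dt=\tfrac12|x(T)|^2+\int_0^T\! x^\top Ax\,dt,
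\qquad \Wa=\int_0^T\!\sum_ip_i\,|c_i\cdot x|\,dt .
\end{equation}
The \emph{work ratio} $\tau=\tau(A,C)$ is the supremum of $\Wa/W$ over all $T>0$ and all $p$ that are not almost everywhere zero.
\end{definition}

\begin{lemma}[The work ratio is finite]\label{lem:finite}
$1\le\tau\le3\sqrt\kappa/\nu^2$.
\end{lemma}

\begin{theorem}[Exact tolerance]\label{thm:main}
At every ratio $r>0$ the tolerance equals
\begin{equation}\label{eq:main}
\es=\tau-\sqrt{\tau^2-1}.
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] Let $\eps<\es$. There are $M,\mu>0$, depending only on $A,C,\eps,m,r$, such that every modulation with floor $m$ and mismatch at most $\eps$ gives
\begin{equation}\label{eq:iss}
|z(t)|\le Me^{-\mu t}|z(0)|+M\|b\|_\infty .
\end{equation}
\item[(ii)] Let $\es<\eps<1$. There are a smooth periodic modulation with mismatch at most $\eps$ and constants $r_0,\mu>0$ such that, for every $r\le r_0$ and every bounded $b$, some trajectory satisfies
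\[
\liminf_{t\to\infty}e^{-\mu rt}|z(t)|>0 .
\]
For $r>r_0$, the same modulation multiplied by $\sqrt{r_0/r}$ gives growth at rate $\mu r_0$. If a constant level $b$ with positive entries is given in advance, the modulation can be chosen so that this growth occurs from $z(0)=0$.
\item[(iii)] At fixed $r$, both conclusions hold for the recursion \eqref{eq:rec} once $\eta$ is small enough. In (i) the bound on $\eta$ depends only on $A,C,\eps,m,r$.
\end{enumerate}
\end{theorem}

In (ii) the multipliers themselves are unbounded, since bounded multipliers give a bounded policy. Note also that $1/(2\tau)\le\es\le1/\tau$.

Part (i) is an energy estimate. For (ii), failure of that estimate shows only that the multipliers can gain energy \emph{in total}, and the multiplier that pays for the others might run out. To obtain sustained growth, let $G(u)=Ce^{-Au}C^\top$, and for a $T$-periodic modulation define
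\begin{equation}\label{eq:S}
S=\frac1T\int_0^T\!\!\int_0^\infty\Dl(t)\,G(u)\,\Dt(t-u)\,du\,dt .
\end{equation}
At frozen $\lambda$ and $b=0$, the mean measurement is $-S\lambda$. Call the modulation \emph{reversible} if $\Dl(t)=\Dt(-t)$. Since $G(u)$ is symmetric, the substitution $t\mapsto u-t$ shows that a reversible modulation has symmetric $S$. Symmetry turns a gain in total into a gain for every member of some group of multipliers.

\begin{lemma}[Divergence under a slow dual update]\label{lem:div}
Suppose a smooth periodic modulation has symmetric $S$, and $y^\top Sy<0$ for some $y\ge0$. Then the growth conclusions of Theorem~\ref{thm:main}(ii) hold after both sensitivities of some of the constraints are multiplied by a small constant. No constraint needs rescaling if $S$ has a negative eigenvalue whose eigenvector has positive entries.
\end{lemma}

Any input that breaks the energy estimate can be alternated with its mirror image, in which time is reversed and the two sensitivities are exchanged. The result is reversible and has the same mismatch, so Lemma~\ref{lem:div} applies. The proofs are in Appendices~\ref{app:finite}--\ref{app:rec}.

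\begin{corollary}[When the projection contains every mismatch]\label{cor:one}
$\es=1$ if and only if $G(u)$ has nonnegative entries for all $u\ge0$. This always holds for $K=1$. Moreover, for $K=1$ and $\eta\|A\|\le1$, the recursion \eqref{eq:rec} is bounded for every $\alpha>0$ and every modulation.
\end{corollary}

This proves the boundedness that \citet{baelde2026} observed on the affine recursion, and extends it to every dimension and waveform.

\section{The geometry of the threshold}\label{sec:geometry}

Let $N=\{C^\top p:p\ge0\}$ be the cone spanned by the constraint gradients, and let $\Theta<\pi$ be the largest angle between two of its vectors. A \emph{chain} is a sequence $0=x_0,x_1,\dots,x_n\neq0$ with all increments in $N$.

\begin{lemma}[Isotropic curvature]\label{lem:chain}
If $A=aI$, then $\tau$ depends on $N$ alone:
\begin{equation}\label{eq:chain}
\tau=\sup_{\text{chains}}\ \frac1{|x_n|^2}\sum_{k=1}^n\Big|\,|x_k|^2-|x_{k-1}|^2\Big| .
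\end{equation}
\end{lemma}

\begin{theorem}[The angle law]\label{thm:angle}
If $A=aI$, then, with the convention $1/0=\infty$,
\[
\min\Big\{1,\frac{\nu^2}{1-\nu^2}\Big\}\ \le\ \es\ \le\ \min\Big\{1,\cot^2\frac\Theta2\Big\}.
\]
The bounds coincide when $C$ has rank at most two. In particular, two constraints at an obtuse angle $\Theta$ have $\es=\cot^2(\Theta/2)$.
\end{theorem}

The worst modulation for two constraints is simple. The first constraint becomes sensitive for a short time, with the primal overestimating it, and pushes the policy into violating the second. The second then becomes sensitive, with the dual overestimating it. After a pause the roles are exchanged. For unit rows, short bursts and long pauses, $S$ is proportional to the matrix with diagonal $1-\eps^2$ and off-diagonal $(1+\eps)^2\cos\Theta$. Its row sums turn negative at $\eps=\cot^2(\Theta/2)$. The theorem says that no waveform and no step-size ratio does better.

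With many constraints the two bounds separate: orthonormal rows have $\nu^2=1/K$ and $\es=1$. One might expect the upper bound, which is free of $K$, to give the right order. It can be off by a logarithm, and by no more.

\begin{theorem}[The logarithmic law]\label{thm:log}
Let $A=aI$, $U>1$ and $K\ge2$.
\begin{enumerate}
\item[(i)] If $\tan(\Theta/2)\le U$, then $\tau\le1+2(U^2-1)\log_2(8\operatorname{rank}C)$. Over all such Jacobians with at most $K$ rows, the infimum of $\es$ is within absolute constant factors of
\[
\frac1{1+(U^2-1)\ln K}.
\]
\item[(ii)] Over all Jacobians with $K$ rows and $I\preceq CC^\top\preceq U^2I$, at fixed $U$ and as $K\to\infty$,
\[
\inf\es=\frac{\pi+o(1)}{2(U^2-1)\ln K}.
\]
\end{enumerate}
\end{theorem}

The extremal waveforms above vary faster than the policy relaxes. Excluding them raises the threshold but does not remove it. Let $\Theta_A$ be the largest angle of the cone $A^{-1/2}N$, and set $\eslow=\min\{1,\cot(\Theta_A/2)\}$.

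\begin{proposition}[Slow environments]\label{prop:slow}
Let $A$ be arbitrary.
\begin{enumerate}
\item[(i)] For $\eps<\eslow$ and $m>0$ there is $\delta>0$ with the following property. If $r\le\delta$, all trajectories are bounded under every modulation with floor $m$, mismatch at most $\eps$ and $\delta$-Lipschitz $\Dt$.
\item[(ii)] For $\eslow<\eps<1$, the modulation in Theorem~\ref{thm:main}(ii) can be chosen with an arbitrarily small Lipschitz constant.
\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:angle}--\ref{app:slow}. Divergence does not require a designed waveform, as the lagging critic considered by \citet{baelde2026} shows once a second constraint is added.

\begin{example}[Two constraints in antiphase]\label{ex:lag}
Take $A=I$, two unit rows at angle $\Theta$, and $\Sigma=\operatorname{diag}(1,-1)$. The true sensitivity is $\Dl=I+h\sin(\sqrt3\,t)\Sigma$ with $0<h<1$, and the critic is the periodic solution of $\dot D_\theta=\Dl-\Dt$. Since $\operatorname{Re}(1+i\sqrt3)^{-2}=-1/8$,
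\[
S=CC^\top-\frac{h^2}{16}\,\Sigma CC^\top\Sigma,\qquad
S\one=\Big(1+\cos\Theta-\frac{h^2}{16}(1-\cos\Theta)\Big)\one .
\]
If $h>4\cot(\Theta/2)$, Lemma~\ref{lem:div} applies without rescaling. For each constant positive level and all sufficiently small $r$, the loop diverges exponentially from $z(0)=0$.
\end{example}

\section{Algorithmic consequences}\label{sec:algo}

A slow multiplier, the ordering of \citet{borkar2005}, removes the scalar resonance but leaves $\es$ unchanged. A proportional term \citep{stooke2020}, which feeds $[\lambda+k_pg]_+$ to the primal update, cannot raise the tolerance either. For every $r$ and $k_p$, a small enough multiple of the modulation in Theorem~\ref{thm:main}(ii) still diverges (Appendix~\ref{app:rec}). This last statement uses the freedom to make the sensitivities small.

The quantity to control is therefore the critic's relative error, measured against the angles between the constraints. Two isotropic constraints tolerate any mismatch at $90^\circ$, a mismatch of $1/3$ at $120^\circ$, and about $0.07$ at $150^\circ$. Exact alignment of the two signals is not needed for boundedness, because the tolerance is always positive. That conclusion extends beyond quadratic returns.

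\begin{proposition}[Non-quadratic, time-varying returns]\label{prop:nonlinear}
Replace $-A\theta$ in \eqref{eq:flow} by $\nabla J_t(\theta)$, measurable in $t$, where each $J_t$ is $C^2$ with $aI\preceq-\nabla^2J_t\preceq\kappa aI$. If $\eps<\nu^2/(6\sqrt\kappa)$, then at every $r>0$ the bound \eqref{eq:iss} holds with $\|b\|_\infty+\sup_t|\nabla J_t(0)|$ in place of $\|b\|_\infty$.
\end{proposition}

The exponent of $\nu$ is optimal by Theorem~\ref{thm:angle}. We make no such claim for $\kappa$.

\section{Conclusion}\label{sec:conclusion}

The step sizes decide whether a mismatched loop resonates. Whether its projected multipliers can be driven to infinity is decided by the work ratio alone. The projection contains every mismatch for one constraint. Under isotropic curvature it contains a mismatch of $\cot^2(\Theta/2)$ for two obtuse constraints, and in the worst case one of order $1/\ln K$ for $K$ well-conditioned ones.

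We do not decide the boundary case $\eps=\es$. If the floor $m$ is prescribed, or if all constraints share one waveform, then $\es$ remains a guarantee, but the exact threshold may be larger and may depend on $r$. Finally, in a learner with a compact policy set or capped multipliers, divergence of the model means only that trajectories leave the region where the model applies.

\appendix
\section{Deferred proofs}

The constant $M$ may change from line to line, and differential inequalities hold almost everywhere. For $k\in[\rho^{-1},\rho]$ and $s\in\R$,
\begin{equation}\label{eq:sector}
ks\ \ge\ \frac{(1+\eps^2)s-2\eps|s|}{1-\eps^2},
\end{equation}
with equality for $k=\rho^{-1}$ if $s\ge0$ and for $k=\rho$ if $s<0$. On $[0,1)$, the polynomial $1+\eps^2-2\eps\tau$ is positive for $\eps<\es$ and negative for $\eps>\es$.

\subsection{The work ratio}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
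If $W=0$, then $x\equiv0$ by \eqref{eq:work}, so $p=0$ almost everywhere by Assumption~\ref{ass:pointed}. Hence the ratio is defined, and it is at least $1$. Consider the $C^1$ function
\[
\Psi(x)=\frac{(v\cdot x)\,|x|}{\nu}+\frac{(v\cdot x)\,|v\cdot x|}{2\nu^2},\qquad
\nabla\Psi(x)=\frac{|x|}{\nu}\,v+\frac{v\cdot x}{\nu}\,\frac{x}{|x|}+\frac{|v\cdot x|}{\nu^2}\,v .
\]
Since $c_i\cdot v\ge\nu|c_i|$, the third term of $\nabla\Psi\cdot c_i$ dominates the modulus of the second. Thus
\begin{equation}\label{eq:Psi}
\nabla\Psi\cdot c_i\ge|x||c_i|,\qquad |\Psi|\le\frac{3|x|^2}{2\nu^2},\qquad
|\nabla\Psi\cdot Ax|\le\frac{3|x||Ax|}{\nu^2}\le\frac{3\sqrt\kappa}{\nu^2}\,x^\top Ax .
\end{equation}
The last step uses $a|x|^2\le x^\top Ax$ and $|Ax|^2\le\kappa a\,x^\top Ax$. Therefore
\[
\Wa\le\int_0^T\nabla\Psi\cdot C^\top p=\Psi(x(T))+\int_0^T\nabla\Psi\cdot Ax\le\frac{3\sqrt\kappa}{\nu^2}\,W .\qedhere
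\]
\end{proof}

\subsection{Boundedness below the threshold}\label{app:bounded}

\begin{lemma}[From an energy bound to exponential decay]\label{lem:decay}
Let $F(t,\theta)$ be measurable in $t$ and uniformly Lipschitz in $\theta$, with $F(t,0)=0$. For a modulation with floor $m$, consider
\[
\dot\theta=-F(t,\theta)-C^\top\Dt\lambda+e_\theta,\qquad \dot\lambda=r[\Dl C\theta+e_\lambda]^+_\lambda .
\]
Suppose that when $e=(e_\theta,e_\lambda)=0$, every solution started at any time $t_0$ satisfies
\begin{equation}\label{eq:energy}
|z(t)|^2+\int_{t_0}^t|\theta|^2\le M_0|z(t_0)|^2\qquad(t\ge t_0).
\end{equation}
Then there are $M,\mu,\delta>0$, depending only on $M_0,C,m,r$ and the Lipschitz constant, with the following property. If $|e(t)|\le\delta|z(t)|+E$ for all $t$, then $|z(t)|\le Me^{-\mu t}|z(0)|+ME$.
\end{lemma}

\begin{proof}
First let $e=0$. We have $v\cdot C^\top\Dt\lambda\ge\nu m\min_i|c_i|\,|\lambda|$. Integrating the primal equation against $v$, and using \eqref{eq:energy} with Cauchy--Schwarz, gives for $T\ge1$
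\[
\int_0^T|z|\le M\Big(|\theta(0)|+|\theta(T)|+\int_0^T|\theta|\Big)\le M\sqrt T\,|z(0)| .
\]
So $|z(s)|\le M|z(0)|/\sqrt T$ for some $s\le T$. Applying \eqref{eq:energy} from time $s$ gives a bound of the same form on $|z(T)|$. Fix $T$ so that $|z(T)|\le|z(0)|/4$.

Now let $z$ be a disturbed solution with $\delta\le1$, and let $z'$ be the undisturbed one with the same initial state. Gr\"onwall's inequality gives $|z|\le M(|z(0)|+E)$ on $[0,T]$. By \eqref{eq:proj}, $(\lambda-\lambda')\cdot(\dot\lambda-\dot\lambda')\le r(\lambda-\lambda')\cdot(g-g')$, where $g,g'$ are the two measurements. Hence $\ddt|z-z'|\le M(|z-z'|+|e|)$, and
\[
|z(T)|\le(\tfrac14+M\delta)|z(0)|+ME .
\]
Take $M\delta\le1/4$. The same estimates hold on every interval of length $T$, and iterating them proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:decay} with $e=(0,b)$, it suffices to prove \eqref{eq:energy} for $b=0$. The class of modulations is invariant under time shifts, so take $t_0=0$. Put $p=\Dt\lambda\ge0$. Then $\theta=e^{-At}\theta(0)-x$, with $x$ as in Definition~\ref{def:work}. Apply \eqref{eq:proj}, and \eqref{eq:sector} with $k=D_{\lambda,i}/D_{\theta,i}$:
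\[
\frac{|\lambda(T)|^2-|\lambda(0)|^2}{2r}=\int_0^T\lambda^\top\Dl C\theta
\le-\frac{1+\eps^2-2\eps\tau}{1-\eps^2}\,W+M|\theta(0)|\int_0^Te^{-at}|p|_1\,dt .
\]
The coefficient of $W$ is negative. Since $|p|_1\le M\,v\cdot C^\top p=M\,v\cdot(\dot x+Ax)$, integration by parts and \eqref{eq:work} give
\[
\int_0^Te^{-at}|p|_1\,dt\le M\Big(|x(T)|+\int_0^Te^{-at}|x|\,dt\Big)\le M\sqrt W .
\]
Young's inequality now yields $|\lambda(T)|^2+W\le M|z(0)|^2$, with $M$ independent of $T$. By \eqref{eq:work} this implies \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
Use Lemma~\ref{lem:decay} with $F=\nabla J_t(0)-\nabla J_t(\theta)$ and $e=(\nabla J_t(0),b)$. Along an undisturbed solution $F=A(t)\theta$, where $A(t)$ is the mean of $-\nabla^2J_t$ over the segment $[0,\theta]$ and has spectrum in $[a,\kappa a]$. Put $x=-\theta$ and $p=\Dt\lambda$, so that $\dot x=-A(t)x+C^\top p$, and let
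\[
V=\frac{1-\eps^2}{2r}|\lambda|^2+\frac{1+\eps^2}{2}|x|^2-2\eps\Psi(x).
\]
By \eqref{eq:Psi} and $6\eps<\nu^2$, $V$ lies between two positive multiples of $|z|^2$. By \eqref{eq:sector} and \eqref{eq:Psi}, the terms of $\dot V$ that contain $p$ have a nonpositive sum, and the others give
\[
\dot V\le-\big(1-6\eps\sqrt\kappa/\nu^2\big)\,x^\top A(t)x .
\]
Integration gives \eqref{eq:energy}.
\end{proof}

\subsection{Divergence above the threshold}\label{app:div}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $y$ minimize $y^\top Sy$ over nonnegative unit vectors, with value $-2\mu<0$ and support $\mathcal I$. As $S$ is symmetric, the first-order conditions give
\[
(Sy)_i=-2\mu y_i\qquad(i\in\mathcal I).
\]
Only this relation is used below, so a positive unit eigenvector with negative eigenvalue serves equally well. Multiply both sensitivities of every constraint outside $\mathcal I$ by $\delta\in(0,1]$, and keep the names $\Dt,\Dl,S$. The mismatch is unchanged, and now
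\begin{equation}\label{eq:Sy}
-Sy\cdot\lambda\ge2\mu\,y\cdot\lambda-M\delta|\lambda| .
\end{equation}
In this proof $M$ is independent of $b$ and of the parameters $\delta,r,\beta,\beta'\in(0,1]$. Write $B=\sup_t|b(t)|_1$ and define
\[
w(t)=\int_0^\infty e^{-Au}C^\top\Dl(t+u)\,y\,du,\qquad
f(t)=\int_0^t\big(\Dt Cw-Sy\big)\,ds .
\]
The function $w$ is periodic and solves $\dot w=Aw-C^\top\Dl y$. The mean of $\Dt Cw$ is $S^\top y=Sy$, so $f$ is periodic too. Both are bounded uniformly in $\delta$. By \eqref{eq:flow} and \eqref{eq:proj},
\begin{align*}
\ddt\,(y\cdot\lambda)&\ge r\,(y^\top\Dl C\theta+y\cdot b),\\
\ddt\,(w\cdot\theta)&=-y^\top\Dl C\theta-(\Dt Cw)\cdot\lambda,\\
\ddt\,(f\cdot\lambda)&\ge(\Dt Cw-Sy)\cdot\lambda-Mr(|\theta|+B),\\
\ddt\,|\lambda_{\mathcal I^c}|_1&\le r\,(M\delta|\theta|+B),\\
\ddt\,|\theta|&\le-a|\theta|+M|\lambda| .
\end{align*}
Set
\[
L=y\cdot\lambda+r\,(w\cdot\theta+f\cdot\lambda)-\beta|\lambda_{\mathcal I^c}|_1-r\beta'|\theta| .
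\]
Combining these five estimates with \eqref{eq:Sy} gives
\begin{equation}\label{eq:chetaev}
\begin{split}
\dot L/r-\mu L\ \ge\ {}&y\cdot b-\beta B+\mu\big(y\cdot\lambda+\beta|\lambda_{\mathcal I^c}|_1\big)+\beta'\big(a|\theta|-M|\lambda|\big)\\
&-M(\delta+r)(|z|+B).
\end{split}
\end{equation}
Choose $\beta\le\min_{i\in\mathcal I}y_i$, so that $y\cdot\lambda+\beta|\lambda_{\mathcal I^c}|_1\ge\beta|\lambda|$. Next choose $\beta'$ with $M\beta'\le\mu\beta/2$. The terms in $\mu$ and $\beta'$ then sum to at least a positive multiple of $|z|$. Finally choose $\delta$ and $r_0$ small enough that, for all $r\le r_0$,
\[
\dot L\ge r\,(\mu L+y\cdot b-2\beta B).
\]
From $z(0)=(0,Ry)$ with $R>3B/\mu$ we have $L(0)=R$, hence $L(t)\ge(R-3B/\mu)e^{\mu rt}$. If $b$ is a given positive constant vector, also require $2\beta B<y\cdot b$ when choosing $\beta$. Then $z(0)=0$ gives $L(t)\ge\mu^{-1}(y\cdot b-2\beta B)(e^{\mu rt}-1)$. Since $L\le M|z|$, both cases give the claimed growth.

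For larger ratios we use a scaling, checked by substitution:
\begin{equation}\label{eq:scaling}
\begin{gathered}
(\theta,\lambda)\text{ solves \eqref{eq:flow} for }(s\Dt,s\Dl,r,b)\\
\iff\ (s\theta,s^2\lambda)\text{ solves \eqref{eq:flow} for }(\Dt,\Dl,s^2r,b).
\end{gathered}
\end{equation}
Take $s=\sqrt{r_0/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $\eps>\es$, some input $p$ has $(1+\eps^2)W<2\eps\Wa$. Put $q_i=\rho^{-1}p_i$ where $c_i\cdot x\ge0$ and $q_i=\rho p_i$ elsewhere, and extend both by zero. By the equality case of \eqref{eq:sector},
\[
Q(q,p):=\iint_{s<t}q(t)^\top G(t-s)\,p(s)\,ds\,dt=\frac{(1+\eps^2)W-2\eps\Wa}{1-\eps^2}<0 .
\]
The form $Q$ is continuous on $L^1\times L^1$. The inequalities $\rho^{-1}p\le q\le\rho p$ survive a common mollification and a common scaling. We may therefore take $p,q$ smooth and compactly supported, with entries in $[0,1]$.

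For $\ell$ so large that both supports lie in $(-\ell,\ell)$, define on $[-2\ell,2\ell]$
\begin{align*}
\Dt(t)&=mI+\operatorname{diag}\big(p(t-\ell)+q(-t-\ell)\big),\\
\Dl(t)&=mI+\operatorname{diag}\big(q(t-\ell)+p(-t-\ell)\big),
\end{align*}
and extend with period $4\ell$. For $0<m\le1$ this is a smooth reversible modulation with mismatch at most $\eps$.

Consider $4\ell\,\one^\top S\one$ at $m=0$. The burst at $\ell$ contributes $Q(q,p)$. The burst at $-\ell$ contributes $Q(p(-\cdot),q(-\cdot))$, which equals $Q(q,p)$ by the symmetry of $G$. Interactions between different bursts sum to $O(e^{-a\ell})$. Hence $\one^\top S\one<0$ for large $\ell$, and this persists for small $m>0$. Lemma~\ref{lem:div} applies. Together with part (i), this proves \eqref{eq:main}.
\end{proof}

\subsection{The recursion, the proportional term and one constraint}\label{app:rec}

The proof of Lemma~\ref{lem:div} tolerates errors of norm at most $\delta(|z|+B)$ in the primal equation and in the measurement. They change $\dot L/r$ by at most $M\delta(|z|+B)$, a term already present in \eqref{eq:chetaev}.

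\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Interpolate \eqref{eq:rec} on $[n\eta,(n+1)\eta]$ by taking partial steps of sizes $t-n\eta$ and $r(t-n\eta)$. The interpolant solves \eqref{eq:flow} with the primal velocity and the measurement frozen at their values at $n\eta$. For small $\eta$,
\[
|z(t)-z(n\eta)|\le M\eta\,(|z(t)|+\|b\|_\infty).
\]
So it solves \eqref{eq:flow} for the sampled, piecewise constant $\Dt,\Dl,b$, up to errors of this order. Lemma~\ref{lem:decay} then gives (i). In (ii) the modulation is smooth, so replacing its samples by its true values adds errors of the same order, which the proof of Lemma~\ref{lem:div} tolerates. The scaling \eqref{eq:scaling} holds equally for \eqref{eq:rec}.
\end{proof}

With a proportional term, \eqref{eq:scaling} sends $(r,k_p)$ to $(s^2r,s^2k_p)$. Since $|[\lambda+s^2k_pg]_+-\lambda|\le s^2k_p|g|$, that term is a tolerated error for small $s$. This proves the claim of Section~\ref{sec:algo}.

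\begin{proof}[Proof of Corollary~\ref{cor:one}]
If $G\ge0$, then $Cx(t)=\int_0^tG(t-s)p(s)\,ds\ge0$, so $\tau=1$. Otherwise, by continuity, $G_{ij}(u)<0$ for some $u>0$. A short pulse of $p_j$ at time $0$ makes $c_i\cdot x(u)<0$, and a short pulse of $p_i$ at time $u$ then gives $\Wa>W$. For $K=1$, with single row $c$, we have $G(u)=c^\top e^{-Au}c>0$.

For the recursion, let $B=\|b\|_\infty+2|c||\theta_0|$. All the numbers $c^\top(I-\eta A)^jc$ are nonnegative. Unrolling the primal update and keeping only its latest term therefore gives $g_0\le B$ and $g_n\le B-\eta m^2|c|^2\lambda_{n-1}$. Thus $\lambda$ rises by at most $\alpha B$ per step, and $\lambda_{n+1}\le\lambda_n$ whenever $\lambda_{n-1}\ge\Lambda:=B/(\eta m^2|c|^2)$. By induction $\lambda_n\le\max\{\lambda_0,\Lambda\}+2\alpha B$, and so $\theta_n$ is bounded too.
\end{proof}

\subsection{The angle law}\label{app:angle}

We call the sum in \eqref{eq:chain} the \emph{variation} of the chain. It equals $|x_n|^2+2V_-$, where $V_-$ is the sum of the decreases of $|x_k|^2$.

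\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\tau_0$ be the right side of \eqref{eq:chain}. Given a chain with increments $C^\top p^k$, $p^k\ge0$, apply the input $p^k/\delta$ on the $k$-th of $n$ consecutive intervals of length $\delta$. As $\delta\to0$, the net work on that interval tends to $\frac12(|x_k|^2-|x_{k-1}|^2)$. Hence $\tau\ge\tau_0$.

Conversely, given an input $p$, put $X=e^{at}x$ and $P=e^{at}p$, so that $\dot X=C^\top P$. Cut $[0,t]$ into intervals of length $\delta$. On each of them take the $K$ steps $c_i\int P_i$ in turn. This is a chain ending at $X(t)$, and its variation is $2\int_0^t\sum_iP_i|c_i\cdot X|+O(\delta)$. Since $|X(t)|^2=2\int_0^t\sum_iP_i\,c_i\cdot X$, we obtain
\[
\Phi(t):=\int_0^t\sum_iP_i\big(\tau_0\,c_i\cdot X-|c_i\cdot X|\big)\ge0\qquad\text{for all }t .
\]
Therefore $\tau_0W-\Wa=\int_0^Te^{-2at}\dot\Phi=e^{-2aT}\Phi(T)+2a\int_0^Te^{-2at}\Phi\ge0$.
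\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
For $0<\gamma<1$, the decreasing map \eqref{eq:main} sends $\tau=(1+\gamma^2)/(1-\gamma^2)$ to $(1-\gamma)/(1+\gamma)$.

For the upper bound, let $\Theta>\pi/2$ and $\gamma=-\cos\Theta$, and take unit vectors $u,w\in N$ at angle $\Theta$. The chain $0,\,u,\,u+\gamma w$ has squared norms $0,\,1,\,1-\gamma^2$. So $\tau\ge(1+\gamma^2)/(1-\gamma^2)$, which is $\es\le\cot^2(\Theta/2)$.

For the lower bound, suppose first that $\nu^2\ge1/2$. Then all $c_i\cdot c_j\ge0$, and Corollary~\ref{cor:one} applies. Otherwise put $\gamma=1-2\nu^2$. The map $x\mapsto(v\cdot x,\,|x-(v\cdot x)v|)$ preserves norms. By the triangle inequality, it sends chains of $N$ to chains of the planar wedge of half-opening $\arccos\nu$. The unit edges of this wedge have inner product $-\gamma$. In the coordinates $(s,t)$ along these edges, the linearly interpolated chain is nondecreasing in both variables, and its squared norm is $Q=s^2-2\gamma st+t^2$. Define the $C^1$ function
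\[
E(s,t)=\frac{\gamma^2Q-(\gamma t-s)_+^2-(\gamma s-t)_+^2}{1-\gamma^2}.
\]
It satisfies
\[
\tfrac12(1-\gamma^2)\,\partial_sE=\gamma^2(s-\gamma t)+(\gamma t-s)_+-\gamma(\gamma s-t)_+ .
\]
For $0\le s\le\gamma t$ the right side is $(1-\gamma^2)(\gamma t-s)$. For $s\ge\gamma t\ge0$ it is either $\gamma^2(s-\gamma t)$ or $\gamma(1-\gamma^2)t$, and both are nonnegative. Hence $\partial_sE\ge(-\partial_sQ)_+$, and symmetrically in $t$. Integrating along the chain gives
\[
V_-\le E(s_n,t_n)\le\frac{\gamma^2}{1-\gamma^2}\,|x_n|^2 .
\]
Thus $\tau\le(1+\gamma^2)/(1-\gamma^2)$, which is $\es\ge\nu^2/(1-\nu^2)$.

In rank at most two, $N$ is a ray or a planar wedge. Then $\nu=\cos(\Theta/2)$ and the two bounds agree.
\end{proof}

\subsection{The logarithmic law}\label{app:log}

Let $U\ge1$ and $\gamma=(U^2-1)/(U^2+1)$. If a cone has $\tan(\Theta/2)\le U$, any two of its vectors satisfy
\begin{equation}\label{eq:angle}
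-2\,u\cdot w\le2\gamma|u||w|\le\gamma(|u|^2+|w|^2),\qquad\text{and hence}\qquad |u-w|\le U|u+w| .
\end{equation}
We use one external result \citep{angelos1992}: triangular truncation on $K\times K$ matrices, equipped with the spectral norm, has norm $(1/\pi+o(1))\ln K$. Removing the diagonal changes this norm by at most $1$. So the norm $t_K$ of strictly lower triangular truncation has the same asymptotics.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Upper bound on $\tau$ in (i).} We use the dyadic decomposition of Rademacher and Menshov. Let $d_C=\operatorname{rank}C$, and take a chain with increments $u_k$ and $|x_n|=1$. Write $u(E)=\sum_{k\in E}u_k$. By \eqref{eq:angle}, $|\sum_k\pm u_k|\le U$ for all signs. This has two consequences.

First, for disjoint index sets $E_j$, giving each set and their complement an independent random sign yields
\begin{equation}\label{eq:disjoint}
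\sum_j|u(E_j)|^2\le U^2 .
\end{equation}
Second, $\sum_k|u_k\cdot\xi|\le U|\xi|$ for every $\xi$. Averaging over a standard Gaussian $\xi$ in the span of $N$ shows that the length $\ell=\sum_k|u_k|$ satisfies $\ell^2\le\frac\pi2d_CU^2$.

Subdividing a step does not lower the variation. We may therefore assume that the chain consists of $2^s$ consecutive blocks of equal length, with $s=\lceil\log_2(2d_C)\rceil$. If $\mathcal D$ is the set of steps at which the norm decreases, then
\[
V_-\le-2\sum_{k\in\mathcal D}\ \sum_{j<k}u_j\cdot u_k .
\]
Pairs within a common block contribute at most $\gamma\ell^22^{-s}\le\gamma U^2$ in total. Any other pair has $j$ in the left half $E'$ and $k$ in the right half $E''$ of a unique dyadic union of blocks. By \eqref{eq:angle} and \eqref{eq:disjoint}, each of the $s$ dyadic levels contributes
\[
-2\sum u(E')\cdot u(E''\cap\mathcal D)\le\gamma\sum\big(|u(E')|^2+|u(E''\cap\mathcal D)|^2\big)\le\gamma U^2 .
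\]
Since $\gamma U^2\le U^2-1$ and $s+1\le\log_2(8d_C)$, the bound follows.

\emph{Upper bound on $\tau$ in (ii).} Write $CC^\top=\frac{U^2+1}2I+\frac{U^2-1}2R$, with $R$ symmetric and $\|R\|\le1$. Take a chain with increments $C^\top p^k$, $p^k\ge0$, scaled so that $p=\sum_kp^k$ has $|p|=1$. Then $|x_n|\ge1$. The identity part of $|x_k|^2$ is nondecreasing, so it contributes $(U^2+1)/2$ to the variation. The variation of the quadratic form of $R$ equals, for suitable signs $\sigma_k$,
\[
\sum_{i,j}R_{ij}\sum_{k,l}\sigma_{\max(k,l)}\,p^k_i\,p^l_j .
\]
The terms with $i=j$ total at most $1$. Let $T_i$ be independent random indices with $\Pr(T_i=k)=p_i^k/p_i$, chosen arbitrarily if $p_i=0$. The remaining terms equal
\[
\mathbb E\sum_{i\ne j}R_{ij}\,p_ip_j\,\sigma_{\max(T_i,T_j)} .
\]
For each outcome, relabel the constraints so that $T_1\le\dots\le T_K$. The sum becomes $2\sum_{i>j}(\sigma_{T_i}p_i)R_{ij}p_j\le2t_K$. Hence
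\begin{equation}\label{eq:upper}
\tau\le U^2+(U^2-1)\,t_K .
\end{equation}

\emph{Lower bound on $\tau$.} Let $K$ be even. Define $H_{kj}=(-1)^k/(k-j)$ when $k-j$ is odd and $H_{kj}=0$ otherwise. This matrix is symmetric. Up to the signs of its rows, it is a section of the Toeplitz matrix with symbol $\sum_{l\text{ odd}}e^{il\phi}/l=\pm i\pi/2$, so $\|H\|\le\pi/2$. Put
\[
\Pi=\tfrac12I+\tfrac1\pi H,\qquad P=I-\tfrac1K\one\one^\top,\qquad
\Gamma=I+(U^2-1)P\Pi P,\qquad C=\Gamma^{1/2}.
\]
Then $0\preceq\Pi\preceq I$, so $I\preceq CC^\top\preceq U^2I$. For $p,q\ge0$,
\[
|C^\top(p-q)|\le U|p-q|\le U|p+q|\le U|C^\top(p+q)| .
\]
Applied to unit vectors of $N$, this shows that $\tan(\Theta/2)\le U$ as well.

The chain $x_k=c_1+\dots+c_k$ ends at $|x_K|^2=\one^\top\Gamma\one=K$. With $Z_{jk}=(-1)^{\max(j,k)}$, its variation is at least
\[
\sum_k(-1)^k\big(|x_k|^2-|x_{k-1}|^2\big)=\operatorname{tr}(Z\Gamma).
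\]
We have $\operatorname{tr}Z=0$ and
\[
\operatorname{tr}(ZH)=2\sum_{0<l<K,\ l\text{ odd}}\frac{K-l}{l}\ \ge\ K(\ln K-1).
\]
The matrix $\Pi-P\Pi P=(I-P)\Pi+P\Pi(I-P)$ has Frobenius norm at most $2$, and $Z$ has Frobenius norm $K$. Therefore
\begin{equation}\label{eq:lower}
\tau\ge(U^2-1)\Big(\frac{\ln K}{\pi}-3\Big).
\end{equation}
For odd $K$, append an orthogonal unit row to the example for $K-1$.

Part (ii) follows from \eqref{eq:upper}, \eqref{eq:lower} and $\es\sim1/(2\tau)$ as $\tau\to\infty$. In (i), for $K$ above an absolute constant, \eqref{eq:lower} and $\tau\ge1$ match the upper bound up to an absolute factor. For the remaining $K$, two rows with $\tan(\Theta/2)=U$ suffice, since they give $\es=U^{-2}$.
\end{proof}

\subsection{Slow environments}\label{app:slow}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $\bar G=\int_0^\infty G=CA^{-1}C^\top$.

(i) For $\lambda\ge0$ put $y=\frac12(\Dl+\Dt)\lambda$ and $y'=\frac12(\Dl-\Dt)\lambda$. Then $\eps y\pm y'\ge0$. Apply \eqref{eq:angle} in the cone $A^{-1/2}N$, with $U=1/\eslow$, to the vectors $A^{-1/2}C^\top(\eps y\pm y')$. It gives $y'^\top\bar Gy'\le\eps^2U^2\,y^\top\bar Gy$. By Assumption~\ref{ass:pointed} and the floor, there is $\chi>0$ with
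\[
\lambda^\top\Dl\bar G\Dt\lambda=y^\top\bar Gy-y'^\top\bar Gy'\ge\chi|\lambda|^2 .
\]
Let $e=\theta+A^{-1}C^\top\Dt\lambda$ be the lag of the policy, so that $\dot\theta=-Ae$. For $r\le\delta$ and $\delta$-Lipschitz $\Dt$, there is $M$ independent of $r$ and $\delta$ with
\[
\ddt|\lambda|\le r\big(-\chi|\lambda|+M|e|+|b|\big),\qquad
\ddt|e|\le-a|e|+M\delta\big(|\lambda|+|e|+|b|\big).
\]
For small $\delta$, the function $V=|\lambda|/r+2M|e|/a$ satisfies $\dot V\le-\frac12(\chi|\lambda|+M|e|)+2|b|$. Hence $V$ is bounded, and so is $z$.

(ii) Take $p,q\ge0$ such that $u=A^{-1/2}C^\top p$ and $w=A^{-1/2}C^\top q$ are unit vectors at angle $\Theta_A$. Let $y=p+q$, and let $\Sigma$ be diagonal with $\|\Sigma\|\le1$ and $\Sigma y=p-q$. Since $|u+w|=\eslow|u-w|$, there is a smooth, odd, periodic $s$ with $|s|\le1$ whose mean square $\langle s^2\rangle$ satisfies
\[
\eps^2\langle s^2\rangle\,|u-w|^2>|u+w|^2 .
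\]
The modulation $\Dl=I+\eps s(\omega t)\Sigma$, $\Dt=I-\eps s(\omega t)\Sigma$ is reversible and has mismatch at most $\eps$. As $\omega\to0$, dominated convergence in \eqref{eq:S} gives $S\to\bar G-\eps^2\langle s^2\rangle\Sigma\bar G\Sigma$, so
\[
y^\top Sy\ \longrightarrow\ |u+w|^2-\eps^2\langle s^2\rangle\,|u-w|^2<0 .
\]
Lemma~\ref{lem:div} therefore applies for every small $\omega$, and its rescaling does not increase the Lipschitz constant.
\end{proof}

\end{document}
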